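# Classification with few distances per example in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OptiNet classifier of Hanneke, Kontorovich, Sabato and Weiss measures the distance from each training example to all the others. A nearest-neighbor vote measures one distance per example. We determine what is achievable in between. On a metric space covered by $N$ unit balls, OptiNet needs $O(N)$ examples to compete with the best classifier that is robust at radius $2$. Suppose that each example may enter at most $k$ distance evaluations. We prove that the optimal sample size for the same guarantee is then $\exp(\tilde\Theta((N/k)^{1/3}))$ for $N^{1/4}\log N\lesssim k\lesssim N$, and that no sample size suffices for $k\lesssim N^{1/4}$. The lower bounds hold for all adaptive learners, even those that know the space and the marginal distribution.

We also determine how much a weaker guarantee saves. For every robustness radius $r\ge1$, the threshold for a polynomial sample size is $k=N^{1/\ell+o(1)}$, where $\ell=\lfloor (r+1)/2\rfloor$.

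## 1. Introduction

The classical nearest-neighbor and moving-window rules use each training example once: they measure its distance to the test point. In general separable metric spaces these rules can be inconsistent [5, 14]. Hanneke, Kontorovich, Sabato and Weiss [8] obtained consistency in all such spaces with OptiNet, which builds a net of the sample and holds a majority vote in each Voronoi cell. The construction uses all pairwise distances. Even when the net is given, the voting step compares each example with every net point.

This paper asks how many of these comparisons are necessary. We call the largest number of distance evaluations involving any one training example the *load* of a learner. The classical rules have load $1$, and OptiNet has load $n$ on a sample of size $n$. Load can always be reduced by discarding data, so we fix a statistical guarantee and ask what it costs at a given load.

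We take the guarantee that OptiNet itself provides. If the space is covered by $N$ unit balls, then with $O(N)$ examples its risk is within $\varepsilon$ of the optimal robust risk at radius $2$ (Proposition 3.1). The unit of length is arbitrary, and the robust risk tends to the Bayes risk as the radius shrinks. The guarantee is thus a single-scale, finite-sample form of Bayes consistency.

**Main results.** Let $n_r(N,k)$ be the sample size needed, at load $k$, to compete with the robust risk at radius $r$. Our contribution has two parts.

(i) For OptiNet's radius we determine the whole trade-off. If $k=\lceil N^a\rceil$ and $N$ is large, then
$$
n_2(N,k)=\begin{cases}\infty, & a<1/4,\\ \exp\big(N^{(1-a)/3+o(1)}\big), & 1/4<a<1.\end{cases}
$$
So reducing OptiNet's load from $O(N)$ to $N^{0.99}$ already turns a linear sample size into a stretched-exponential one.

(ii) For every $r\ge1$, with $\ell=\lfloor(r+1)/2\rfloor$, the sample size $n_r(N,k)$ is polynomial in $N$ if $a>1/\ell$ and superpolynomial if $a<1/\ell$. It is infinite if $a<1/(2\lfloor r\rfloor)$.

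The exponents in (i) come from the two roles of a point that lies in $h$ of the unit balls. A small mass at such points can mask the label statistics of many balls, at a cost to the learner of about $\exp(\sqrt h)$ examples. But the learner can also use such a point as a landmark, testing $h$ balls with one distance. This caps the cost at about $\exp(N/(hk))$. The two effects balance at $h=(N/k)^{2/3}$.

**Related work.** Kontorovich, Sabato and Urner [10] compared majority votes over a net with a margin-based benchmark. Györfi and Weiss [7] simplified OptiNet, and rates for prototype rules were obtained in [9, 2]. These works do not restrict the load. Black-box lower bounds for nearest-neighbor search [11] concern locating a single point. They do not apply here, since a learner can pool partial measurements of many examples without locating any of them.

The closest metric obstruction is Davies' example of two distinct measures that agree on all balls [6]; see [18] for recent work. It corresponds to load $1$. We borrow from it the idea of cancelling many balls with a small mass placed in their overlap. We know of no published bound relating load, net size and sample size.

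Our model is a metric version of learning with restricted focus of attention [1]. Its Boolean counterpart is well understood. For a disjunction of $N$ bits observed $k$ at a time, the critical value is $k\approx\sqrt N$ [12, 13, 3], and above it the cost is exponential in roughly $N/k$ [15, 4]. We use the polynomial methods of these papers. The metric problem differs in that every point added to a hard instance is also a new query available to the learner, and this changes both exponents.

Four further ideas are adapted from elsewhere. The hierarchy of landmarks follows Thorup and Zwick [17]. The recursion in Lemma 3.5 is related to partial identification [20]. Our moment-curve graphs are relatives of Wenger's [19]. The telescoping across layers in Section 4 was suggested by Szankowski's counterexamples to the approximation property [16].

**Paper outline.** Section 2 fixes the model. Section 3 gives the learners, and Section 4 proves the lower bounds. Section 5 lists what remains open. Auxiliary lemmas are proved in the appendices.

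## 2. Definitions and notation

Let $(\mathcal X,\rho)$ be a separable metric space, and let $B_r(x)$ be the *closed* ball of radius $r$ around $x$. We call $\mathcal X$ an *$N$-space* if it is covered by balls $B_1(z_1),\dots,B_1(z_N)$. The examples $(X_i,Y_i)_{i\le n}$ and the test pair $(X,Y)$ are drawn independently from a Borel distribution on $\mathcal X\times\{0,1\}$.

The *robust risk at radius $r$* is
$$
R_r^*:=\inf\ \mathbb P[X\notin U_Y],
$$
where the infimum is over Borel sets $U_0,U_1$ such that no ball of radius $r$ meets both. It is nondecreasing in $r$. It lies between the usual margin benchmarks, which require all distances between $U_0$ and $U_1$ to exceed $r$ and $2r$ respectively. As $r\to0$ it tends to the Bayes risk: approximate the two Bayes regions from inside by closed sets, and remove from one the $2r$-neighborhood of the other.

A *learner* knows the space, the labels $Y_1,\dots,Y_n$ and the test point $X$. It accesses $X_1,\dots,X_n$ through two kinds of queries:

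- $\rho(X_i,X_j)$, charged to both $i$ and $j$;
- $\rho(X_i,z)$ for any $z\in\mathcal X$ of its choice, such as $z=X$, charged to $i$.

Its decisions are measurable and may be adaptive and randomized. It has *load $k$* if no example is ever charged more than $k$ times. Computation is free, as are distances that involve no training example. The learner outputs a prediction $\hat Y$, and its *risk* is $\mathbb P[\hat Y\ne Y]$.

Fix $\varepsilon\in(0,1/2)$ and $r\ge1$, and put
$$
\ell:=\lfloor(r+1)/2\rfloor,\qquad m:=\lfloor r\rfloor .
$$
Define $n_r(N,k)$ as the least $n$ such that every $N$-space has a learner of load $k$ whose risk on $n$ examples is at most $R_r^*+\varepsilon$ under every distribution. Set $n_r(N,k)=\infty$ if there is no such $n$.

Unless stated otherwise, the positive constants $c,C$ depend only on $r$ and $\varepsilon$. Throughout, $k\ge1$ and $N$ is larger than such a constant.

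## 3. Learning with few distances per example

We first record the guarantee of OptiNet. Let $\Gamma$ consist of $\infty$ and the nonzero distances within the sample. For each $\gamma\in\Gamma$, OptiNet takes a maximal $\gamma$-separated subset of the sample and labels its Voronoi cells by majority vote. Let $\alpha$ be the resulting empirical error and $M$ twice the size of the net. The algorithm selects the scale minimizing a bound $Q(n,\alpha,M,\delta)$.

By [8, Lemma 3.1], $Q$ is increasing in $\alpha$ and $M$, and its minimized value bounds the error of the output with probability at least $1-\delta$. For $M\le n/2$, the formula given there yields
$$
Q(n,\alpha,M,\delta)\le\alpha+C(\sqrt\zeta+\zeta),\qquad \zeta:=\frac{M\ln(2en/M)+\ln(2n/\delta)}{n}.
$$
We break distance ties by sample index, so that only distances are used. The lemma is proved by a union bound over index sets and is unaffected.

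**Proposition 3.1.** *On every $N$-space, OptiNet attains risk at most $R_2^*+\varepsilon$ with sample size and load $O(N)$.*

*Proof.* Let $\gamma$ be the least element of $\Gamma$ exceeding $2$. The $\gamma$-net has at most one point in each unit ball, so $M\le2N$. Each example is at distance less than $\gamma$ from the net, and hence at distance at most $2$.

Fix an admissible pair $U_0,U_1$. The examples in one cell lie in a ball of radius $2$, so they meet at most one of the two sets. Thus $\alpha$ is at most the fraction of examples with $X_i\notin U_{Y_i}$. Take $\delta=\varepsilon/2$ and $n$ a large multiple of $N$, take expectations, and minimize over the pair. ∎

The main result of this section gives learners of much smaller load.

**Theorem 3.2.**

(i) *If $r\ge2$ and $CN^{1/4}\ln N\le k\le N$, then $\ln n_r(N,k)\le C(N/k)^{1/3}\ln^3N$.*

(ii) *Let $r\ge1$ and let $D\ge1$ be an integer. If $k\ge CN^{1/\ell+1/D}\ln N$, then $n_r(N,k)\le CN^{2\ell D+4}$. Here $C$ may also depend on $D$.*

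Both learners estimate the majority vote in each cell of a partition, without finding out which examples belong to it. Call a function on $\mathcal X$ a *$(k,W)$-combination* if it is a finite sum $\sum_jc_jf_j$, where $\sum_j|c_j|\le W$ and each $f_j$ is the indicator of a Boolean combination of at most $k$ balls. The product of a $(k,W)$-combination and a $(k',W')$-combination is a $(k+k',WW')$-combination.

> **Algorithm 1** (voting from partial measurements)
>
> **Input:** a partition into $M$ cells and, for each cell $E$, a $(k,W)$-combination $f_E=\sum_jc_{E,j}f_{E,j}$.
>
> 1. Set $\hat\beta_E:=0$ for every $E$.
> 2. For each example $i$ independently, draw a pair $(E,j)$ with probability $|c_{E,j}|/(MW)$. With the remaining probability, skip the example.
> 3. For the pair drawn, add $(MW/n)\operatorname{sgn}(c_{E,j})(2Y_i-1)f_{E,j}(X_i)$ to $\hat\beta_E$.
>
> **Output:** the classifier equal to $\mathbf 1[\hat\beta_E>0]$ on each cell $E$.

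**Lemma 3.3.** *Suppose that each cell $E$ is a Borel subset of a ball of radius $r$, and that $\|f_E-\mathbf 1_E\|_\infty\le\theta$. Then Algorithm 1 has load $k$ and risk at most $R_r^*+M\theta+M^2W/\sqrt n$.*

We need two ways of expressing that a point avoids many sets. The first is approximate and the second is exact. All three lemmas are proved in Appendix A.

**Lemma 3.4.** *Let $s,L\ge1$ be integers. Let $u$ be a sum of at most $T$ indicators, each of a Boolean combination of at most $w$ balls. If $u\le s^2$ everywhere, then $\mathbf 1[u=0]$ is uniformly within $2^{1-L}$ of an $(sLw,(9T)^{sL})$-combination.*

**Lemma 3.5.** *Let $g\ge2$, $h\ge1$ and $D\ge0$ be integers. Let $\mathcal B$ be an indexed family of at most $N$ balls, and let $\mathcal S$ be a collection of fewer than $g^D$ subfamilies, each of size at most $h$. Call $x$ regular if some member of $\mathcal S$ includes all balls of $\mathcal B$ that contain $x$. Then for every $\mathcal J\subseteq\mathcal B$, some $(Dgh,(N+1)^D)$-combination equals $\mathbf 1[x\notin\bigcup\mathcal J]$ at every regular $x$.*

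*Proof of Theorem 3.2(i).* Put $L=\lceil\log_2(4N/\varepsilon)\rceil$ and $s=\lceil(4LN/k)^{1/3}\rceil$.

Start from the cover by $N$ unit balls. As long as some point $y$ lies in more than $s^2$ of the remaining unit balls, replace all of those balls by $B_2(y)$, which contains them. The result is a cover by at most $N$ balls. At most $N/s^2$ of them are large, and no point lies in more than $s^2$ of the remaining unit balls.

Divide the large balls into at most $s^2$ nonempty groups, each of size at most $w=\lceil N/s^4\rceil$. Order all the balls, and let the cell of a ball $B$ consist of its points that lie in no earlier ball. This cell is $\{u=0\}$, where $u$ is the sum of:

- the indicator of the complement of $B$;
- for each group, the indicator of the union of its balls that precede $B$;
- the indicators of the unit balls that precede $B$.

There are at most $2N$ summands, and $u\le1+2s^2\le(2s)^2$. Lemma 3.4 approximates the cell's indicator within $\theta=2^{1-L}\le\varepsilon/(2N)$ by a $(2sLw,W)$-combination, with $W=(18N)^{2sL}$.

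The load is at most $2LN/s^3+2Ls$. The first term is at most $k/2$ by the choice of $s$. Since $k\le N$, we have $s\le2(4LN/k)^{1/3}$, so the second term is at most $k/2$ when $k\ge7LN^{1/4}$. By Lemma 3.3, $n=\lceil(2N^2W/\varepsilon)^2\rceil$ examples suffice, and $\ln n\le CsL\ln N\le C(N/k)^{1/3}\ln^3N$. ∎

*Proof of Theorem 3.2(ii).* Put $h=\lceil N^{1/\ell}(1+\ln N)\rceil$ and $g=\lfloor N^{1/D}\rfloor+1$. We construct sets $\{1,\dots,N\}=A_1\supseteq\dots\supseteq A_\ell$. Given $A_j$, define
$$
S_j(i):=\{a\in A_j:\rho(z_a,z_i)\le2j\},\qquad i\le N .
$$
For $j<\ell$, let $A_{j+1}$ be a smallest subset of $A_j$ meeting every $S_j(i)$ of size greater than $h$.

We claim that $|A_{j+1}|\le|A_j|N^{-1/\ell}$. If $|A_j|\le h$, then $A_{j+1}$ is empty. Otherwise, keep each element of $A_j$ with probability $(\ln N)/h$, and add one element for each large set that is missed. The expected size is at most $|A_j|(\ln N)/h+1\le|A_j|N^{-1/\ell}$, which proves the claim. In particular, $|A_\ell|\le h$.

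The *balls of level $j$* are $B_{2j-1}(z_a)$ for $a\in A_j$. Their radii are at most $r$, and those of level $1$ cover the space. Let $\mathcal S_j$ consist of the sets $S_j(i)$ of size at most $h$, so that $|\mathcal S_j|\le N<g^D$.

*A point $x$ that lies in no ball of level $j+1$ is regular for $\mathcal S_j$.* To see this, choose $i$ with $\rho(x,z_i)\le1$. Every level-$j$ ball containing $x$ has its index in $S_j(i)$. If $|S_j(i)|>h$, then $j<\ell$, and some $a\in A_{j+1}\cap S_j(i)$ satisfies $\rho(x,z_a)\le2j+1$. This contradicts the assumption on $x$.

Order the balls by decreasing level and form cells as before. The cell of a level-$j$ ball $B$ has indicator
$$
\mathbf 1_B(x)\prod_{j'=j}^{\ell}\mathbf 1[x\text{ lies in no level-}j'\text{ ball preceding }B].
$$
Replace each factor indexed by $j'$ with the combination that Lemma 3.5 provides for $\mathcal S_{j'}$.

This leaves the product unchanged at every $x$. Indeed, let $j^*$ be the highest level of a ball containing $x$. All factors with $j'\ge j^*$ keep their values. If $j^*\le j$, these are all the factors. If $j^*>j$, the factor indexed by $j^*$ is zero both before and after the replacement.

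Hence each of the at most $\ell N$ cell indicators is exactly an $(\ell Dgh+1,(N+1)^{\ell D})$-combination. Lemma 3.3 with $\theta=0$ gives the result. ∎

## 4. Many distances per example are necessary

**Theorem 4.1.** *Let $r\ge1$.*

(I) *If $k\le cN^{1/(2m)}$, then $n_r(N,k)=\infty$.*

(II) *If $k\le cN^{1/\ell}$, then $\ln n_r(N,k)\ge c\,(N^{1/\ell}/k)^{1/3}$.*

For $2\le r<3$ we have $\ell=1$ and $m=2$. Together with Theorem 3.2, this gives the results stated in the introduction.

**Corollary 4.2.** *Let $k=\lceil N^a\rceil$ for a fixed $a\ge0$, and let $N\to\infty$.*

(i) *For $2\le r<3$, the sample size $n_r(N,k)$ is eventually infinite if $a<1/4$. It equals $\exp(N^{(1-a)/3+o(1)})$ if $1/4<a<1$.*

(ii) *For every $r\ge1$, it is polynomial in $N$ if $a>1/\ell$, and at least $\exp(N^{\Omega(1)})$ if $a<1/\ell$.*

**Remark 4.3.** The proof uses two distributions with the same marginal, so unlimited unlabeled data would not help. Also, $\varepsilon$ may be arbitrarily close to $1/2$. The bounds therefore apply even to the task of slightly beating a coin toss when the robust risk is close to zero.

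### 4.1. Preliminaries

The next two lemmas are proved in Appendix B. Write $\|\omega\|$ for the total variation norm of a signed measure. Let $\Phi_K$ be the set of functions $\phi(\theta)=\mathbb E\,G(\xi_1,\dots,\xi_K)$, where $G:\{0,1\}^K\to[0,1]$ and the $\xi_i$ are independent Bernoulli$(\theta)$ variables.

**Lemma 4.4.** *For every integer $q\ge1$ and $b\in(0,1]$, there is a signed measure $\omega$ on $[0,b]$ with total mass $0$ and $\|\omega\|\le2q^2/b$ such that, for all $\phi\in\Phi_K$,*
$$
\Big|\phi'(0)-\int\phi\,d\omega\Big|\le\begin{cases}0,&\text{if }K\le q,\\ 2^{-q}\|\omega\|,&\text{if }4eKb\le q.\end{cases}
$$

For an integer $j\ge0$ and a prime $p>j$, let $G_j$ be the following graph on $\mathbb Z\times\mathbb F_p^j$. For every vertex $x$ and every $s\in\mathbb F_p$, an edge with label $s$ joins its *tail* $x$ to its *head* $x+(1,s,s^2,\dots,s^j)$. Paths may use edges in either direction. The graph is bipartite, and for $j=0$ it has parallel edges.

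**Lemma 4.5.** *If distinct vertices $x,y$ of $G_j$ are at distance at most $j$, then at most $j$ edges at $x$ begin a shortest path to $y$.*

### 4.2. Two distributions that few distances cannot separate

Both parts of Theorem 4.1 use the same construction.

**The space.** Let $(V,d)$ be a finite metric space with integer distances, partitioned into layers $V_0,\dots,V_t$ of equal size. Suppose that consecutive layers are joined by simple $p$-regular bipartite graphs, whose edges we call *links*. A *fan* is a pair $(v,F)$, where $F$ is the set of all $p$ elements linked to $v$ in the next layer (a forward fan) or in the previous layer (a backward fan). We assume that
$$
\operatorname{diam}(\{v\}\cup F)\le2\ \text{ for every fan},\qquad d(V_0,V_t)>2r. \tag{4.1}
$$

Fix an integer $1\le h\le p$. A *star* with center $v$ is a set $\{v\}\cup J$, where $(v,F)$ is a fan, $J\subseteq F$ and $|J|\le h$. The space $\mathcal X$ consists of $V$ together with copies $(S,i)$, $i\in\mathbb N$, of every star $S$.

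For $x\in V$ put $S_x=\{x\}$ and $c_x=0$. For $x=(S,i)$ put $S_x=S$ and $c_x=1$. Define
$$
\bar\rho(x,y):=\min\{m+1,\ c_x+c_y+d(S_x,S_y)\},
$$
where the distance between two sets is the least distance between their elements. Let $\rho(x,y)=\bar\rho(x,y)$ for $x\ne y$, and $\rho(x,x)=0$.

Since $\operatorname{diam}S_y\le2c_y$, we have
$$
d(S_x,S_z)\le d(S_x,S_y)+2c_y+d(S_y,S_z). \tag{4.2}
$$
Hence $\rho$ is a metric. The space is countable, and the unit balls around the points of $V$ cover it.

Let $U_0$ and $U_1$ consist of the copies of the singleton stars in $V_0$ and in $V_t$ respectively. Because $m+1>r$, (4.1) and (4.2) show that no ball of radius $r$ meets both.

Given a fan $(v,F)$ and a point $y\in\mathcal X$, call $u\in F$ *relevant* if
$$
d(u,S_y)<d(v,S_y)\quad\text{and}\quad1+c_y+d(u,S_y)\le r. \tag{4.3}
$$
The $\bar\rho$-distance from a copy of $\{v\}\cup J$ to $y$ depends only on which relevant elements belong to $J$. Let $\lambda$ be an integer bounding the number of relevant elements, for all fans and all $y$.

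**Proposition 4.6.** *Put $\eta=1/2-\varepsilon$. Suppose that $|V|\le N$, and that an integer $q\ge1$ and $b\in(0,1]$ satisfy $4tq^2\le\eta pb$.*

(I) *If $h=p$ and $k\lambda\le q$, then $n_r(N,k)=\infty$.*

(II) *If $4ek\lambda b\le q\le h$ and $2epb\le h$, then $n_r(N,k)\ge\eta2^{q-1}$.*

*Proof.* Set $\delta=0$ in case (I) and $\delta=2^{1-q}$ in case (II). Take $\omega$ from Lemma 4.4.

*Step 1: the measures.* Given a fan $(v,F)$ and $\theta\in[0,b]$, let $J_\theta$ contain each element of $F$ independently with probability $\theta$. Let $\pi_\theta$ be the law of $\{v\}\cup J_\theta$, where this set is replaced by $\{v\}$ if $|J_\theta|>h$. The replacement never occurs in case (I). In case (II) it has probability at most $\binom phb^h\le(epb/h)^h\le2^{-q}$.

Let $\tau_i^+$ and $\tau_i^-$ be the averages of $\int\pi_\theta\,d\omega(\theta)$ over the forward and the backward fans with $v\in V_i$. Let $\beta_i$ be the uniform distribution on the singleton stars of $V_i$. Define
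$$
\nu:=\frac1p\sum_{i=0}^{t-1}(\tau_{i+1}^--\tau_i^+).
$$
This signed measure has total mass $0$, and $\|\nu\|\le2t\|\omega\|/p\le\eta$. Its positive and negative parts $\nu^\pm$ therefore have a common mass $\kappa\le\eta/2$. We obtain two probability measures on stars,
$$
\mu_0:=\frac{\beta_0+\nu^-}{1+\kappa},\qquad\mu_1:=\frac{\beta_t+\nu^+}{1+\kappa}.
$$

*Step 2: one example.* Consider a deterministic procedure that makes at most $k$ adaptive queries $\bar\rho(x,y)$ about an unknown copy $x$ of a star, and outputs a number in $[0,1]$. The output is a function $f$ of the star alone. We show that
$$
|\mu_1(f)-\mu_0(f)|\le\delta. \tag{4.4}
$$

We may assume that the procedure is defined on all answer sequences. On a fan $(v,F)$, the formula for $\bar\rho$ then defines $f(\{v\}\cup J)$ for every $J\subseteq F$. This function is computed by a decision tree that reads at most $k\lambda$ membership bits of $J$. For $J=J_\theta$, each newly read bit is an independent Bernoulli$(\theta)$ variable. Hence $\phi(\theta):=\mathbb Ef(\{v\}\cup J_\theta)$ belongs to $\Phi_{k\lambda}$. Its derivative at zero is
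$$
\phi'(0)=\sum_{u\in F}\big(f(\{v,u\})-f(\{v\})\big).
$$
Lemma 4.4 and the bound on the replacement probability give $|\phi'(0)-\int\pi_\theta(f)\,d\omega|\le\delta\|\omega\|$.

Let $e_i$ be the average of $f(\{v,u\})$ over the links between $V_i$ and $V_{i+1}$. By regularity, $\phi'(0)$ averages to $p(e_i-\beta_i(f))$ over the forward fans of $V_i$. It averages to $p(e_i-\beta_{i+1}(f))$ over the backward fans of $V_{i+1}$. Subtracting cancels $e_i$ and yields
$$
\Big|\beta_{i+1}(f)-\beta_i(f)+\frac{\tau_{i+1}^-(f)-\tau_i^+(f)}p\Big|\le\frac{2\delta\|\omega\|}p .
$$
Summing over $i$ gives $|(\beta_t-\beta_0+\nu)(f)|\le\eta\delta$, which implies (4.4).

*Step 3: the whole sample.* Turn $\mu_0,\mu_1$ into measures on $\mathcal X$ by drawing the copy index uniformly from $\{1,\dots,M\}$. Let $Y$ be a fair bit. Define $P$ by $X\sim\mu_Y$, and $P'$ by $X\sim\mu_{1-Y}$. These distributions have the same marginal, and the sets $U_0,U_1$ show that both have $R_r^*\le\eta/2$.

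Take a learner of load $k$ on $n$ examples. Fix its random seed, all labels, the test point and all $X_j$ with $j\ne i$. Its prediction is then computed from at most $k$ adaptive queries $\rho(X_i,y)$.

Run this procedure with answers $\bar\rho(X_i,y)$ instead, allowing it at most $k$ queries. The queried points now depend only on the star of $X_i$. With probability at least $1-k/M$ over the copy index, none of them equals $X_i$, and the two runs coincide. By (4.4), changing the law of $X_i$ between $\mu_0$ and $\mu_1$ changes the probability of predicting $1$ by at most $\delta+2k/M$.

Let $g(x)$ and $g'(x)$ be the probabilities of predicting $1$ at test point $x$ when training on $P$ and on $P'$. Changing the examples one at a time gives $\|g-g'\|_\infty\le n(\delta+2k/M)$. The risks under $P$ and $P'$ add up to
$$
\frac{\mu_0(g)+\mu_1(1-g)}2+\frac{\mu_1(g')+\mu_0(1-g')}2\ \ge\ 1-n(\delta+2k/M).
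$$
If the learner meets the guarantee under every distribution, this sum is at most $\eta+2\varepsilon=1-\eta$ for every $M$. Letting $M\to\infty$ gives $n\delta\ge\eta$. This is impossible in case (I), and it is the claimed bound in case (II). ∎

To prove Theorem 4.1, it remains to choose $V$.

**(I) No sample size suffices.** Put $t=2m+2$, and let $p$ be the largest prime with $(t+1)p^m\le N$. By Bertrand's postulate, $p\ge cN^{1/m}$. Let $V_i$ be the set of vertices of $G_m$ with first coordinate $i$. Let $d$ be the distance in $G_m$, let the links be its edges, and take $h=p$. Then (4.1) holds.

We claim that $\lambda=m$ is valid. Fix a fan $(v,F)$ and a point $y$. Let $w$ be a center of $S_y$, with $w=y$ if $y\in V$. Let $u$ be relevant, and let $w'\in S_y$ be nearest to $u$. By (4.3),
$$
d(v,w')=d(v,S_y)=d(u,w')+1.
$$

- If $w'=w$, then $d(v,w)=d(u,w)+1\le r$.
- If $w'\ne w$, then $c_y=1$ and $w'$ is adjacent to $w$. The graph is bipartite and $d(v,w)\ge d(v,w')$, so $d(v,w)=d(u,w')+2\le r$.

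In both cases the edge $vu$ begins a shortest path from $v$ to $w$ of length at most $m$. Lemma 4.5 proves the claim.

Now take $b=1$ and $q=km$. Proposition 4.6(I) applies whenever $4tm^2k^2\le\eta p$, and hence whenever $k\le cN^{1/(2m)}$.

**(II) A stretched-exponential sample is necessary.** Put $t=2\ell+1$, and let $p$ be the largest prime with $(t+1)p^\ell\le N$, so that $p\ge cN^{1/\ell}$. This time $V_i$ is the set of the $p^\ell$ *edges* of $G_{\ell-1}$ whose tail has first coordinate $i$. Link $v\in V_i$ to $u\in V_{i+1}$ when the head of $v$ is the tail of $u$.

Let $d$ be twice the distance in the line graph. For distinct edges, this means $d(u,w)=2+2d_G(u,w)$, where $d_G$ is the least graph distance between their endpoints. All edges of a fan $(v,F)$, including $v$, share a vertex $o$. Also $d(V_0,V_t)\ge2t>2r$. So (4.1) holds.

Let $u$ be relevant for $y$, and let $w\in S_y$ be nearest to $u$. Suppose that $u\ne w$. Since $r<2\ell+1$, (4.3) gives $d_G(u,w)\le\ell-2$. It also gives
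$$
2+2d_G(u,w)<d(v,w)\le2+2d_G(o,w).
$$
Thus $u$ begins a shortest path, of length at most $\ell-1$, from $o$ to one of the two endpoints of $w$. By Lemma 4.5, and counting the case $u=w$, each $w$ accounts for at most $2\ell-1$ relevant elements. As $|S_y|\le h+1$, we may take $\lambda=4\ell h$.

Set
$$
A=\lceil4t/\eta\rceil,\qquad q=\Big\lfloor\Big(\frac p{300\,\ell A^2k}\Big)^{1/3}\Big\rfloor,\qquad b=\frac{Aq^2}p,\qquad h=6Aq^2 .
$$
If $k\le cN^{1/\ell}$ with $c$ small enough, then $q$ exceeds any prescribed constant. The conditions $b\le1$, $q\le h\le p$, $4tq^2\le\eta pb$ and $2epb\le h$ are immediate. Finally,
$$
4ek\lambda b=\frac{96e\,\ell A^2kq^4}p\le q .
$$
Proposition 4.6(II) gives $n_r(N,k)\ge\eta2^{q-1}$, and so $\ln n_r(N,k)\ge c(N^{1/\ell}/k)^{1/3}$. This completes the proof of Theorem 4.1. ∎

## 5. Discussion

Among learners that attain OptiNet's guarantee from polynomially many examples, its load is optimal up to a factor $O(\log^3N)$. Additional data can replace comparisons, at a stretched-exponential price, down to a load of about $N^{1/4}$ and no further. Weakening the guarantee lowers the polynomial-sample exponent exactly at the radii $3,5,7,\dots$

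These are minimax results about the maximum number of evaluations per example. They do not bound the total running time of learners whose load is unrestricted.

Two questions remain open. For $r\ge3$, our bounds place the exponent at which the sample size becomes finite between $1/(2m)$ and $1/\ell$. This determines its order $1/r$, but not its value. We also do not know whether a nearly linear sample size is possible at load $N^{1/\ell+o(1)}$ when $\ell\ge2$.

## Appendix A. Auxiliary lemmas for Section 3

**Proof of Lemma 3.3.** Evaluating $f_{E,j}(X_i)$ takes at most $k$ distances, so the load is $k$.

Put $\beta_E=\mathbb E[(2Y-1)\mathbf 1_E(X)]$. The estimate $\hat\beta_E$ is an average of $n$ independent variables bounded by $MW$, with mean $\mathbb E[(2Y-1)f_E(X)]$. Hence
$$
\mathbb E|\hat\beta_E-\beta_E|\le\theta+MW/\sqrt n .
$$

The best classifier that is constant on cells predicts $\mathbf 1[\beta_E>0]$ on $E$. Its error is at most $R_r^*$, because each cell meets at most one set of any admissible pair $U_0,U_1$. Disagreeing with it on $E$ costs $|\beta_E|$. When the algorithm disagrees, $|\beta_E|\le|\hat\beta_E-\beta_E|$. Summing over the $M$ cells proves the lemma. ∎

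**Proof of Lemma 3.4.** Let $d=sL$, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Define
$$
\psi(u):=\frac{\mathsf T_d\big(1+(1-u)/s^2\big)}{\mathsf T_d(1+1/s^2)} .
$$
Then $\psi(0)=1$. For $1\le u\le s^2$, the numerator has absolute value at most $1$. Since $\mathsf T_d(x)\ge\frac12(x+\sqrt{x^2-1})^d$ for $x\ge1$, the denominator is at least $\frac12(1+1/s)^{sL}\ge2^{L-1}$. This gives the stated accuracy.

By the three-term recurrence, the absolute values of the coefficients of $\mathsf T_d$ sum to at most $3^d$. Those of $\psi$ therefore sum to at most $9^d$. Each power $u^j$, $j\le d$, is a sum of at most $T^j$ indicators of Boolean combinations of at most $jw$ balls. Hence $\psi(u)$ is a $(dw,(9T)^d)$-combination. ∎

**Proof of Lemma 3.5.** We use induction on $D$. If $\mathcal S$ is empty, as it must be when $D=0$, no point is regular and we take the zero function.

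Otherwise, let $\mathcal H$ be the set of balls that belong to more than $|\mathcal S|/g$ members of $\mathcal S$. Counting incidences gives $|\mathcal H|\le gh-1$. List $\mathcal J\setminus\mathcal H$ as $B^1,B^2,\dots$. At every point,
$$
\mathbf 1\Big[x\notin\bigcup\mathcal J\Big]=\mathbf 1\Big[x\notin\bigcup(\mathcal J\cap\mathcal H)\Big]\Big(1-\sum_a\mathbf 1_{B^a}(x)\,\mathbf 1\Big[x\notin\bigcup_{a'<a}B^{a'}\Big]\Big).
$$
A regular point of $B^a$ is also regular for $\{S\in\mathcal S:B^a\in S\}$. This subcollection has at most $|\mathcal S|/g<g^{D-1}$ members. We may therefore replace the last indicator in the $a$-th term by the combination given by the induction hypothesis, without changing the term at any regular point.

Each resulting summand involves at most $(gh-1)+1+(D-1)gh=Dgh$ balls. The absolute values of the coefficients sum to at most $1+N(N+1)^{D-1}\le(N+1)^D$. ∎

## Appendix B. Auxiliary lemmas for Section 4

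**Proof of Lemma 4.4.** Markov's inequality for polynomials gives $|\psi'(0)|\le(2q^2/b)\max_{[0,b]}|\psi|$ whenever $\deg\psi\le q$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[0,b]$ of norm at most $2q^2/b$ with $\int\psi\,d\omega=\psi'(0)$ for all such $\psi$. Taking $\psi=1$ shows that its total mass is $0$. Every $\phi\in\Phi_K$ is a polynomial of degree at most $K$, which settles the case $K\le q$.

For the other case, write $\phi(\theta)=\sum_ja_j\theta^j$. Each degree-$j$ coefficient in the multilinear expansion of $G$ is an alternating sum of $2^j$ values of $G$. Hence $|a_j|\le\binom Kj2^j$. If $4eKb\le q<j$, then
$$
|a_j|b^j\le(2eKb/j)^j\le2^{-j}.
$$
The terms of degree greater than $q$ thus sum to at most $2^{-q}$ in absolute value on $[0,b]$, and they contribute nothing to $\phi'(0)$. On the remaining terms the identity is exact. ∎

**Proof of Lemma 4.5.** For a shortest path from $x$ to $y$, let $F$ and $B$ be the multisets of labels of its forward and backward steps. They are disjoint, since otherwise two steps could be cancelled in the abelian group $\mathbb Z\times\mathbb F_p^j$.

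Let $F',B'$ come from another shortest path. Comparing lengths and first coordinates gives $|F|=|F'|$ and $|B|=|B'|$. The multisets $F\uplus B'$ and $F'\uplus B$ then have the same size, which is at most $j<p$. They also have the same power sums of orders $1,\dots,j$. By Newton's identities they are equal, and disjointness forces $F=F'$ and $B=B'$.

Every shortest path therefore starts forward with a label in $F$ or backward with a label in $B$. This leaves at most $|F|+|B|\le j$ edges. ∎
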